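# NEWTON'S METHOD AT SINGULAR POINTS: CONVERGENCE RATES BY SCALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decker, Keller and Kelley found the convergence rate of Newton's method in a Banach space, started near the null space at a singular root where the derivative is Fredholm of index zero and a leading Taylor term is nondegenerate. We give a short proof of their theorem. After one block of the equations is rescaled, the Jacobian is close to an invertible triangular operator, and Euler's identity gives the Newton step. The same argument proves their theorems on narrower regions and on acceleration, under their hypotheses or weaker ones.

## 1. Introduction.

Let $F$ be a smooth map between Banach spaces with a root $x^*$, and consider the Newton iterates

$$x_{i+1}=x_i-F'(x_i)^{-1}F(x_i),\qquad i=0,1,\dots.\tag{1.1}$$

For a scalar equation with a zero of multiplicity $d+1\ge2$, each step multiplies the error by a factor tending to $d/(d+1)$. The main theorem of Decker, Keller and Kelley [4, Thm. 5.9], restated below as Theorem 3.1, carries this over to nondegenerate singular roots at which $F'(x^*)$ is Fredholm of index zero. Iterates that start near $x^*$ in a thin cone about the null space $N$ stay in that cone. The error along $N$ decreases at the scalar rate, and the complementary error is of higher order.

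The subject goes back to Rall [10]. Convergence in cones was established by Reddien [11], [12] and by Decker and Kelley [5]. In finite dimensions Griewank [7] obtained larger, starlike domains of convergence. For $d=1$ his work was extended to semismooth derivatives in [9] and to perturbed Newton methods in [8]. We do not treat those larger domains or extensions.

The proofs known to us eliminate the regular unknowns from the Newton equation and then estimate the reduced operator on $N$. In [4] this requires a block formula for $F'(x)^{-1}$ and an expansion of the Schur complement and its inverse. The result is multiplied term by term against an expansion of $F'(x)(x-x^*)-F(x)$. The approximate inverse obtained this way is still the starting point of recent work such as [3]. The labor arises because $F'(x)^{-1}$ is unbounded near $x^*$ and its blocks grow at different rates.

We avoid this by dividing the singular equations by $t^d$, where $t$ is the length of the error along $N$. The Newton step is unchanged, but the scaled Jacobian has a bounded inverse. One application of the Banach lemma then gives both the existence of the step and its value, with no reduced operator to expand.

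The ingredients are familiar. The invariance of Newton's method under linear changes of the equations was exploited by Deuflhard and Heindl [6]. The scaling is a form of the blowing-up construction of bifurcation theory [2]. The limiting triangular operator is the factor operator of $p$-regularity theory [1], and for $d=1$ its invertibility is the 2-regularity assumed in [8]. Homogeneity accounts for the ratio $d/(d+1)$ in the earlier proofs too. Our contribution is to combine these so that the expansions become unnecessary.

Section 2 fixes notation. In § 3 we prove the main theorem, which contains [4, Thm. 5.1], and its directional version [4, Thm. 5.21]. In § 4 we scale the unknowns as well and obtain [4, Thms. 6.1 and 6.20] under weaker hypotheses. The proofs of Theorems 5.21 and 6.20 are omitted in [4]. Section 5 derives the acceleration results [4, Thms. 7.4 and 7.27], and § 6 gives two examples. No result from the cited papers is used in the proofs.

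## 2. $F$ near singular points.

Translate $x^*$ to $0$. Assume that $F'(0)$ is Fredholm of index zero with null space $N\ne\{0\}$. Write the domain space as $E=N\oplus X$ with $X$ closed, and let $P_N$, $P_X$ be the associated projections.

The operator $F'(0)$ maps $X$ isomorphically onto its range, and a chosen complement of that range has the same finite dimension as $N$. Compose $F$ with an isomorphism that inverts $F'(0)|_X$ on the range and carries the complement onto $N$. This affects neither the iterates nor the hypotheses below. We may therefore suppose that $F$ maps into $E$ and $F'(0)=P_X$. Then

$$F(x)=P_Xx+h(x)+g(x),\qquad h(x)\in X,\quad g(x)\in N,\tag{2.1}$$

where $h,g,h',g'$ vanish at $0$.

The *order* of a function is the lowest degree of a nonzero term in its Taylor expansion at $0$. As in [4], let $a,b,c,d\ge1$ be the respective orders of

$$h'(x)P_X,\qquad h'(x)P_N,\qquad g'(x)P_X,\qquad g'(x)P_N,$$

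and let $p=\min(a,b,c,d)$. Let $\bar b,\bar d$ be the orders of the second and fourth functions when $x$ is restricted to $N$. Orders other than $d,\bar d$ may be infinite.

Write $h_j,g_j$ for the homogeneous Taylor terms of degree $j$. Euler's identity is $g_j'(x)x=jg_j(x)$, and likewise for $h_j$. For $u\in N$ put

$$\bar D_k(u)=g_{k+1}'(u)|_N=\frac1{k!}P_NF^{(k+1)}(0)(u^k,\cdot)\Big|_N:\ N\to N.$$

The regions of [4] are

$$W(\rho,\theta,m)=\{x:\ 0<\|x\|\le\rho,\ \ \|P_Xx\|\le\theta\|P_Nx\|^m\}.$$

"For $\theta$ and $\rho$ sufficiently small" means that $\theta$ is chosen first and the bound on $\rho$ may depend on it. Example 1 shows that this dependence is necessary.

We record three elementary facts. First, if $y=x-F'(x)^{-1}F(x)$, the $X$-component of the equation $F'(x)(y-x)=-F(x)$ is

$$P_Xy=-h(x)-h'(x)(y-x).\tag{2.2}$$

Second, if $L:E\to N$ is bounded and $L|_N$ is invertible, the triangular operator $T=P_X+L$ has the inverse

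$$T^{-1}=P_X+(L|_N)^{-1}(P_N-LP_X).\tag{2.3}$$

Third is the Banach lemma: if $\|T^{-1}\|\,\|S-T\|\le\frac12$, then $S$ is invertible and $\|S^{-1}-T^{-1}\|\le2\|T^{-1}\|^2\|S-T\|$.

## 3. The case $c\ge d=\bar d$.

**THEOREM 3.1.** *Let $F^{(d+1)}$ be Lipschitz near $0$. Assume that $c\ge d$ and that $\bar D_d(u)$ is invertible for every nonzero $u\in N$. Then, for $\theta$ and $\rho$ sufficiently small, $F'$ is invertible on $W(\rho,\theta,1)$. The Newton iterates from any $x_0$ in this set stay in it and converge to $0$, and for some constant $K$,*

$$\|P_Xx_i\|\le K\|x_{i-1}\|^{p+1},\qquad \lim_{i\to\infty}\frac{\|P_Nx_i\|}{\|P_Nx_{i-1}\|}=\frac d{d+1}.\tag{3.2}$$

*Proof.* Put $G=g_{d+1}$ and $\lambda=d/(d+1)$. Since $c\ge d$, Taylor's theorem gives

$$\begin{aligned}h(x)&=O(\|x\|^{p+1}),& g(x)&=G(x)+O(\|x\|^{d+2}),\\ h'(x)&=O(\|x\|^{p}),& g'(x)&=G'(x)+O(\|x\|^{d+1}).\end{aligned}\tag{3.3}$$

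For $x$ with $P_Nx\ne0$ set

$$t=\|P_Nx\|,\qquad e=P_Nx/t,\qquad \sigma=\|P_Xx\|/t,\qquad \varepsilon=\|x\|+\sigma.$$

Thus $x=t(e+O(\varepsilon))$ and $t=O(\varepsilon)$. All $O$-estimates are for small $\varepsilon$, with constants independent of $x$.

*One step.* Let

$$R=P_X+t^{-d}P_N,\qquad T=P_X+G'(e).$$

By (2.3) and compactness of the unit sphere of $N$, the inverse $T^{-1}$ exists and is bounded uniformly in $e$. By (2.1), (3.3) and the homogeneity of $G$,

$$RF'(x)=T+O(\varepsilon),\qquad RF(x)=t\big(G(e)+O(\varepsilon)\big).\tag{3.4}$$

The Banach lemma shows that $RF'(x)$ is invertible with inverse $T^{-1}+O(\varepsilon)$. In particular $F'(x)$ is invertible. Euler's identity says that $Te=(d+1)G(e)$, so the next iterate is

$$y=x-(RF'(x))^{-1}RF(x)=x-t\Big(\frac e{d+1}+O(\varepsilon)\Big)=t\big(\lambda e+O(\varepsilon)\big).\tag{3.5}$$

Since $y-x=O(t)$, equations (2.2) and (3.3) give

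$$P_Xy=O(t^{p+1}).\tag{3.6}$$

*Iteration.* By (3.5), both $\|y\|/\|x\|$ and $\|P_Ny\|/\|P_Nx\|$ equal $\lambda+O(\varepsilon)$. Fix $\kappa\in(\lambda,1)$. In view of (3.6), there are $\delta,C>0$ such that whenever $\varepsilon(x)\le\delta$, the point $y$ is defined and

$$P_Ny\ne0,\qquad \|y\|\le\kappa\|x\|,\qquad \sigma(y)\le C\|x\|.\tag{3.7}$$

Take $\rho+\theta\le\delta$ and $C\rho\le\theta$. Then (3.7) shows that the Newton step maps $W(\rho,\theta,1)$ into itself, that $x_i\to0$, and that $\varepsilon(x_i)\to0$. Now (3.6) and (3.5) give (3.2). □

Invertibility of $\bar D_d$ in a single direction is enough if the region is narrowed. Let $N=M\oplus M_0$ with $\dim M=1$, and let $P_M$ project onto $M$ along $X\oplus M_0$. Put

$$W(\rho,\theta,\eta,1)=\{x\in W(\rho,\theta,1):\ \|(P_N-P_M)x\|\le\eta\|P_Nx\|\}.$$

**THEOREM 3.8.** *Assume the hypotheses of Theorem 3.1, with invertibility of $\bar D_d(u)$ required only for nonzero $u\in M$. For $\eta,\theta,\rho$ sufficiently small, chosen in that order, $F'$ is invertible on $W(\rho,\theta,\eta,1)$. The Newton iterates from any $x_0\in W(\rho,\theta,\eta/2,1)$ stay in $W(\rho,\theta,\eta,1)$, converge to $0$, and satisfy (3.2).*

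*Proof.* The compact sets

$$\Sigma_\eta=\{e\in N:\ \|e\|=1,\ \|(P_N-P_M)e\|\le\eta\}$$

decrease to the unit sphere of $M$ as $\eta\to0$. Hence $\bar D_d$ is invertible on $\Sigma_\eta$ for small $\eta$. Invertibility was used above only to bound $T^{-1}$, so (3.5)–(3.7) hold when $e(x)\in\Sigma_\eta$. Take $\rho+\theta\le\delta$ and $C\rho\le\theta$ as before.

It remains to keep $e(x_i)$ in $\Sigma_\eta$. As in [7], [8], we sum the changes of direction. By (3.5), $e(y)=e(x)+O(\varepsilon)$. If $e(x_0),\dots,e(x_i)\in\Sigma_\eta$, then (3.7) gives $\varepsilon(x_j)\le(1+C)\kappa^{j-1}\rho$ for $1\le j\le i$. Also $\varepsilon(x_0)\le\rho+\theta$. Therefore

$$e(x_{i+1})-e(x_0)=O(\rho+\theta)$$

uniformly in $i$. For small $\rho+\theta$, the image of this difference under $P_N-P_M$ has norm at most $\eta/2$. Thus $e(x_{i+1})\in\Sigma_\eta$, and induction completes the proof. □

## 4. Regions of higher order.

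When $\bar d>d$, terms of $g$ involving $P_Xx$ have lower degree than the leading term of $g$ on $N$. They are controlled by giving $P_Xx$ a larger weight in the scaling.

**THEOREM 4.1.** *Put $k=\bar d$ and $m=1+k-d$. Assume that $c\ge d$, that $\bar b\ge m$, and that $\bar D_k(u)$ is invertible for every nonzero $u\in N$. Let $r$ be an integer with*

$$m\le r\le\min(\bar b,\ a+m-1),\tag{4.2}$$

*and let $F$ have $\max(k+2,r+1)$ continuous derivatives. Then, for $\theta$ and $\rho$ sufficiently small, $F'$ is invertible on $W(\rho,\theta,m)$. The Newton iterates from any $x_0$ in this set stay in it and converge to $0$, with*

$$\|P_Xx_i\|\le K\|x_{i-1}\|^{r+1},\qquad \lim_{i\to\infty}\frac{\|P_Nx_i\|}{\|P_Nx_{i-1}\|}=\frac k{k+1}.\tag{4.3}$$

*Proof.* Write $u=P_Nx=te$ and $\xi=P_Xx$. This time put

$$\sigma=\|\xi\|/t^m,\qquad \varepsilon=\|x\|+\sigma,\qquad \Lambda=t^mP_X+tP_N,\qquad R=t^{-m}P_X+t^{-k-1}P_N.$$

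Again $x=t(e+O(\varepsilon))$. We expand at $u$ and pass to $x$ by the mean value inequality. Let $z$ range over the segment from $u$ to $x$.

Since $r\le\bar b$, we have $h(u)=O(t^{r+1})$ and $h'(u)P_N=O(t^r)$. Since $a\ge r+1-m$, the function $h'(z)P_X$ is $O(t^{r+1-m})$ and its derivative is $O(t^{r-m})$. Hence $h'(z)\xi=O(t^{r+1})$ and, by symmetry of $h''$, also $h''(z)(\xi,\cdot)=O(t^r)$. It follows that

$$h(x)=O(t^{r+1}),\qquad h'(x)\Lambda=O(t^{r+1}).\tag{4.4}$$

Since $c\ge d$, we have $g'(z)=O(t^d)$ and $g''(z)=O(t^{d-1})$. Passing from $u$ to $x$ therefore changes $g$ by $O(\sigma t^{k+1})$ and $g'$ by $O(\sigma t^k)$. On $N$ the expansion of $g$ begins with $g_{k+1}$, so

$$g(x)=t^{k+1}\big(g_{k+1}(e)+O(\varepsilon)\big),\qquad g'(x)P_N=t^k\big(\bar D_k(e)P_N+O(\varepsilon)\big).\tag{4.5}$$

Define

$$T=P_X+\bar D_k(e)P_N+t^{-d}g'(x)P_X.$$

Its last term is uniformly bounded, so $T^{-1}$ is uniformly bounded by (2.3). Because $r\ge m$, equations (4.4) and (4.5) give

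$$RF'(x)\Lambda=T+O(\varepsilon),\qquad RF(x)=g_{k+1}(e)+O(\varepsilon).$$

Euler's identity says that $Te=(k+1)g_{k+1}(e)$. By the Banach lemma, $F'(x)$ is invertible and

$$y-x=-\Lambda\Big(\frac e{k+1}+O(\varepsilon)\Big).$$

Thus $y=t(\lambda e+O(\varepsilon))$ with $\lambda=k/(k+1)$. From (2.2) and (4.4), $P_Xy=O(t^{r+1})$. Consequently $\sigma(y)=O(t^{r+1-m})=O(\|x\|)$, and (3.7) holds for the present $\sigma$.

As before, if $\rho+\theta\le\delta$ and $C\rho\le\theta$, then $W(\rho,\theta,m)$ is invariant and $\varepsilon(x_i)\to0$. The estimates for $P_Xy$ and $y$ now give (4.3). □

Theorem 6.20 of [4] assumes $p=d\ge2$ and $d<\bar d<\bar b+d$. These imply $c\ge d$ and $\bar b\ge m$. Its exponent $r$ is $\min(\bar b,a+m-1)$ when $\bar b\le b+m-1$, and $m-1+\min(a,b)$ otherwise. Both values satisfy (4.2). Theorem 6.1 of [4] is the case $m=2$, $r=p=d\ge2$. Our proof needs neither $p=d$ nor $d\ge2$.

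## 5. Accelerated convergence.

We return to the notation of § 3. The *long step* from $x$ is

$$v=x-(d+1)F'(x)^{-1}F(x).\tag{5.1}$$

The two schemes below are those of [4], where the first, for $d=1$ in finite dimensions, is credited to Griewank.

**THEOREM 5.2.** *In addition to the hypotheses of Theorem 3.1, assume that $F$ is $C^{d+3}$, that $b\ge\min(2,d)$, and that $g_{d+2}(u)\neq0$ for every nonzero $u\in N$. Obtain $x_{i+1}$ from $x_i$ by one of the following schemes:*

(i) *two Newton steps followed by a long step;*

(ii) *if $d\ge2$, one Newton step followed by a long step.*

*For $\theta$ and $\rho$ sufficiently small and $x_0\in W(\rho,\theta,1)$, all points so generated are defined and lie in $W(\rho,\theta,1)$. Moreover $x_i\to0$ with $\|x_i\|\le K\|x_{i-1}\|^2$. For scheme* (ii) *we also have $\|P_Xx_i\|\le K\|x_{i-1}\|^{p+1}$.*

By Euler's identity and compactness, the condition on $g_{d+2}$ is equivalent to condition (7.5) of [4].

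*Proof.* If $d\ge2$, then $b\ge2$, which means that $h_2(x)=h_2(P_Xx)$. In every case, therefore,

$$(d-1)h_2(e)=0\qquad(e\in N).\tag{5.3}$$

Put $\mu(x)=\|P_Xx\|/t^2$, and consider a long step from a point with $\mu\le1$, so that $\varepsilon=O(t)$. We have

$$F'(x)v=F'(x)x-(d+1)F(x).$$

On the right, the Taylor term of $F$ of degree $j$ appears with the factor $j-d-1$. The $N$-component is thus $t^{d+2}(g_{d+2}(e)+O(t))$. By (5.3), the $X$-component is $-dP_Xx+O(t^3)$. Multiplying by $R$ and using (3.4) and (2.3), we find

$$v=t^2\big(\bar D_d(e)^{-1}g_{d+2}(e)+O(\mu+t)\big).$$

The vector $\bar D_d(e)^{-1}g_{d+2}(e)$ lies in $N$, and by compactness its norm is bounded above and away from zero. For small $\mu+t$ it follows that

$$P_Nv\ne0,\qquad v=O(t^2),\qquad \sigma(v)=O(\mu+t).\tag{5.4}$$

It remains to show that the preceding Newton steps make $\mu$ small. Let a cycle start at $x\in W(\rho,\theta,1)$, with Newton successor $y$. The Newton steps stay in this set and reduce the norm, by (3.7).

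For (i), substitute (3.5) into (2.2) and use (5.3):

$$P_Xy=t^2\Big(\frac{1-d}{d+1}h_2(e)+O(\varepsilon)\Big)=O(t^2\varepsilon).$$

So $\mu(y)=O(\varepsilon(x))$. By (3.7), $\varepsilon(y)=O(\rho)$. The same estimate applied at $y$ shows that the second Newton step ends at a point with $\mu=O(\rho)$.

For (ii), use $h_2(x)=h_2(P_Xx)$ and $P_Xy=O(t^2)$ in (2.2):

$$P_Xy=-h_2(P_Xx)-h_2'(P_Xx)(P_Xy-P_Xx)+O(t^3)=O(\sigma^2t^2+t^3).$$

So already $\mu(y)=O(\theta^2+\rho)$.

In both cases (5.4) shows that the cycle ends at a point $v$ with $\|v\|=O(\|x\|^2)$ and $\sigma(v)=O(\theta^2+\rho)$. The constants do not depend on $\theta$ or $\rho$. Choosing $\theta$ and then $\rho$ small gives $\sigma(v)\le\theta$ and $\|v\|\le\frac12\|x\|$. This proves invariance and quadratic convergence.

Finally, in (ii) we have $v=(d+1)z-dy$, where $z$ is the Newton successor of $y$. Applying (3.6) to both Newton steps gives $P_Xv=O(\|x\|^{p+1})$. □

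## 6. Examples.

In both examples $E=\mathbb R^2$ is Euclidean, with coordinates $(\xi,u)$ along $X$ and $N$.

*Example 1* (Theorem 3.1). For $F(\xi,u)=(\xi+u^3,\ u^2)$ the hypotheses hold with $d=1$. The Newton step sends $(0,u)$ to $(u^3/2,\ u/2)$. Invariance of $W(\rho,\theta,1)$ therefore forces $\rho^2\le\theta$, so the bound on $\rho$ must depend on $\theta$.

*Example 2* (Theorem 4.1). For $m,n\ge2$ and $d\ge1$ take

$$F(\xi,u)=(\xi+u^n,\ \ \xi u^d+u^{m+d}).$$

Here $c=d$, $\bar d=m+d-1$, $\bar b=n-1$ and $a=\infty$.

If $n>m$, the theorem applies with $r=n-1$. This includes the case $d=1$, which [4, Thm. 6.20] excludes. By (2.2), the $\xi$-coordinate of the next iterate is

$$\Big(\frac n{m+d}-1+O(\varepsilon)\Big)u^n,$$

so the exponent in (4.3) is attained whenever $n\ne m+d$.

If $n=m$, the Newton step sends $(0,u)$, $u\ne0$, to $(-u^m,u)$, which is a different root of $F$. Hence the hypothesis $\bar b\ge m$ cannot be relaxed to $\bar b\ge m-1$.

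## BIBLIOGRAPHY

[1] E. BEDNARCZUK, A. PRUSIŃSKA AND A. TRET'YAKOV, *p-regularity theory. Applications and developments*, arXiv:1811.04974.

[2] M. BUCHNER, J. MARSDEN AND S. SCHECTER, *Applications of the blowing-up construction and algebraic geometry to bifurcation problems*, J. Differential Equations, 48 (1983), pp. 404–433.

[3] M. DALLAS AND S. POLLOCK, *Newton-Anderson at singular points*, arXiv:2207.12334.

[4] D. W. DECKER, H. B. KELLER AND C. T. KELLEY, *Convergence rates for Newton's method at singular points*, SIAM J. Numer. Anal., 20 (1983), pp. 296–314.

[5] D. W. DECKER AND C. T. KELLEY, *Newton's method at singular points* I, SIAM J. Numer. Anal., 17 (1980), pp. 66–70.

[6] P. DEUFLHARD AND G. HEINDL, *Affine invariant convergence theorems for Newton's method and extensions to related methods*, SIAM J. Numer. Anal., 16 (1979), pp. 1–10.

[7] A. O. GRIEWANK, *Starlike domains of convergence for Newton's method at singularities*, Numer. Math., 35 (1980), pp. 95–111.

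[8] A. F. IZMAILOV, A. S. KURENNOY AND M. V. SOLODOV, *Critical solutions of nonlinear equations: local attraction for Newton-type methods*, Math. Program., 167 (2018), pp. 355–379.

[9] C. OBERLIN AND S. J. WRIGHT, *An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems*, Math. Program., 117 (2009), pp. 355–386.

[10] L. B. RALL, *Convergence of the Newton process to multiple solutions*, Numer. Math., 9 (1966), pp. 23–37.

[11] G. W. REDDIEN, *On Newton's method for singular problems*, SIAM J. Numer. Anal., 15 (1978), pp. 993–996.

[12] G. W. REDDIEN, *Newton's method and high order singularities*, Comput. Math. Appl., 5 (1979), pp. 79–86.
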